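# Root matroids for packing spanning arborescences

Claude

*Autonomous unpublished manuscript*

## Abstract

Bérczi and Frank conjectured that the cut condition for a matroid-based packing of arborescences also guarantees such a packing of *spanning* arborescences. The conjecture is known to be false in general and true for some classes of matroids. We fix a matroid $\mathcal M$, allow its elements to be repeated on the root arcs, and ask for which $\mathcal M$ it holds. For acyclic digraphs we settle this for every matroid: it holds if and only if $\mathcal M$ has a linkage matching field. For arbitrary digraphs we settle it for every binary matroid: it holds if and only if $\mathcal M$ has a binary representation in which all bases are triangular. In both settings, the packing problem is NP-complete for each remaining matroid.

## 1 Introduction

Let $D=(V+s,A)$ be a digraph with root $s$. Edmonds [5] characterized the existence of $k$ arc-disjoint spanning $s$-arborescences in $D$. Durand de Gevigney, Nguyen and Szigeti [4] placed a matroid on the arcs leaving $s$. They called a family of arc-disjoint $s$-arborescences **matroid-based** if, for every $v\in V$, the first arcs of its $(s,v)$-paths form a base, and they characterized the existence of such a family by a cut condition. Király and Szigeti [8] added a second matroid, which restricts the arcs entering each vertex.

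The arborescences given by these matroidal theorems need not be spanning. Bérczi and Frank conjectured that they can always be chosen spanning, as in the theorem of Edmonds. Fortier, Király, Szigeti and Tanigawa [6] disproved this and showed that the decision problem is NP-complete. They also proved the conjecture for matroids of rank 2, graphic matroids and transversal matroids. The spanning version of the result of [8] is therefore stated for these three classes. This leaves open which property of the matroid makes the conjecture true.

We answer this question for all matroids when the digraph is acyclic, and for all digraphs when the matroid is binary. Throughout, a matroid is considered together with its parallel extensions, so several root arcs may carry the same element.

A packing of $k$ spanning arborescences colours the base received by each vertex with $k$ colours. We show that a suitable acyclic digraph forces one colouring for each base, and forces the colourings of neighbouring bases to fit together along trees. For uniform matroids, such systems of colourings are the linkage matching fields of Sturmfels and Zelevinsky [13], which arose in the study of maximal minors (see also [9]). We prove that this local condition is also sufficient in acyclic digraphs, and that the problem is NP-complete whenever it fails.

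For a binary matroid, we show that a linkage matching field yields a representation in which every base is triangular, and that such a representation makes the cut condition sufficient in every digraph. The resulting class contains the graphic matroids and the bond matroids of all complete graphs. It contains neither the Fano matroid nor the bond matroid of $K_{3,3}$. In particular, the conjecture fails for regular matroids, and the class where it holds is not closed under minors.

## 2 Definitions

Digraphs may have parallel arcs, and no arc enters $s$. For $X\subseteq V$ and $Z\subseteq V+s-X$, let $\partial_Z(X)$ be the set of arcs from $Z$ to $X$, and let $\partial(X)$ be the set of all arcs entering $X$. The arcs of $\partial(V)$ are the **root arcs**. We write $[k]=\{1,\dots,k\}$.

For standard facts on matroids we refer to [11]. Throughout, $\mathcal M=(S,r)$ is a finite simple matroid of rank $k\ge1$. An **$\mathcal M$-rooted digraph** is a digraph $D=(V+s,A)$ with a map $\pi:\partial(V)\to S$, which need not be injective. We call $\pi(a)$ the **label** of $a$. An **$\mathcal M$-based packing** is a family of arc-disjoint $s$-arborescences such that every $v\in V$ lies in exactly $k$ of them and the labels of the first arcs of their $(s,v)$-paths form a base. The packing is **spanning** if all its arborescences have vertex set $V+s$.

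A **colouring** of a base $B$ is a bijection $B\to[k]$. We identify functions with sets of pairs. A **matching field** of $\mathcal M$ assigns a colouring $c_B$ to every base $B$. It is a **linkage** matching field if the following holds for every base $B$ and every $f\in S-B$, where $C$ denotes the circuit in $B+f$. There is a tree on the vertex set $C$, with edges labelled by distinct colours, such that for every $x\in C$:

1. $c_{B+f-x}$ agrees with $c_B$ on $B-C$;
2. for $y\in C-x$, the colour $c_{B+f-x}(y)$ is the label of the first edge of the path from $y$ to $x$.

We call this tree the **linkage tree** of $B+f$. For example, a matroid of rank at most 2 has a linkage matching field: order $S$ and colour every base increasingly.

A binary matroid is **triangular** if it is represented over $GF(2)$ by a $[k]\times S$ matrix in which every nonsingular $k\times k$ submatrix can be made triangular by permuting its rows and columns. Such a matrix is a **triangular representation**. Triangularity of bases is a classical property of transportation matrices. Requiring it for $(N\mid I)$ characterizes the strongly unimodular $0/1$ matrices $N$ [3].

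## 3 Results

We first recall the three results from which we start.

**Theorem 3.1** ([4]). *An $\mathcal M$-rooted digraph has an $\mathcal M$-based packing if and only if*
$$r(\pi(\partial_s(X)))+|\partial_{V-X}(X)|\ge k\quad\text{for all }\emptyset\ne X\subseteq V.\tag{1}$$

**Theorem 3.2** ([6]). *Condition (1) does not imply the existence of a spanning $\mathcal M$-based packing in general. It does so if the matroid induced on the root arcs has rank 2, is graphic, or is transversal.*

Let $\mathcal M_2=(A,r_2)$ be a direct sum of matroids on the sets $\partial(v)$, $v\in V$. A packing is **$\mathcal M_2$-restricted** if its arc set is independent in $\mathcal M_2$.

**Theorem 3.3** ([8]). *An $\mathcal M$-rooted digraph has an $\mathcal M$-based $\mathcal M_2$-restricted packing if and only if*
$$r(\pi(F))+r_2(\partial(X)-F)\ge k\quad\text{for all }\emptyset\ne X\subseteq V\text{ and }F\subseteq\partial_s(X).\tag{2}$$

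Our first two theorems concern arbitrary matroids.

**Theorem 3.4.** *Every acyclic $\mathcal M$-rooted digraph satisfying (1) has a spanning $\mathcal M$-based packing if and only if $\mathcal M$ has a linkage matching field.*

**Theorem 3.5.** *Let $\mathcal M$ be a fixed matroid with no linkage matching field. Deciding whether an $\mathcal M$-rooted digraph has a spanning $\mathcal M$-based packing is NP-complete, even for acyclic digraphs satisfying (1).*

For binary matroids, acyclicity can be dropped.

**Theorem 3.6.** *For a binary matroid $\mathcal M$, the following are equivalent.*

*(a) Every $\mathcal M$-rooted digraph satisfying (1) has a spanning $\mathcal M$-based packing.*

*(b) $\mathcal M$ has a linkage matching field.*

*(c) $\mathcal M$ is triangular.*

Thus, for each binary matroid, either (1) characterizes the spanning problem or that problem is NP-complete. Both cases occur among the cographic matroids.

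**Corollary 3.7.** *Statement (a) holds for graphic matroids and for the bond matroid of every graph with a vertex adjacent to all other vertices. It fails, and the problem is NP-complete, for the Fano matroid and for the bond matroid of $K_{3,3}$.*

The positive results remain valid under matroid restrictions.

**Corollary 3.8.** *Let $D$ be an $\mathcal M$-rooted digraph. Suppose that $\mathcal M$ is triangular, or that $D$ is acyclic and $\mathcal M$ has a linkage matching field. Then $D$ has a spanning $\mathcal M$-based $\mathcal M_2$-restricted packing if and only if (2) holds.*

## 4 Preliminaries

We begin with a reformulation of the linkage property.

**Lemma 4.1.** *A matching field is a linkage matching field if and only if it satisfies the following conditions.*

*(L1) The colour $c_B(e)$ depends only on $e$ and on the hyperplane $\mathrm{Span}(B-e)$.*

*(L2) Let $B$ be a base, $f\notin B$, and $C$ the circuit in $B+f$. Write $c_x=c_{B+f-x}$ for $x\in C$. For distinct $x,y,z\in C$, we have $c_z(x)=c_y(x)$ or $c_z(y)=c_x(y)$.*

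*Proof.* Consider a linkage matching field. Any two bases of a hyperplane $H$ are joined by a sequence of exchanges within $H$, and these do not change the colour of an additional element $e\notin H$. This gives (L1). If (L2) failed, then in the linkage tree $x$ would lie between $y$ and $z$, and $y$ between $x$ and $z$, which is impossible.

Conversely, by (L1), the colourings $c_x$ agree on $B-C$. So they use the same $|C|-1$ colours on $C$. Let $i$ be one of these colours, let $c_x(y)=i$, and let $c_y(y')=i$. Then $c_{y'}(y)=i$. This is clear if $y'=x$, and otherwise follows from (L2), since $c_x(y')\ne i$. By (L2) again, every $c_z$ gives colour $i$ to $y$ or $y'$. Join $y$ and $y'$ by an edge labelled $i$.

Each $c_x$ now assigns the edges bijectively to incident vertices of $C-x$. A component therefore has as many edges as vertices if it avoids $x$, and one fewer if it contains $x$. As $x$ is arbitrary, the graph is a tree. In a tree, the only such assignment gives each vertex its first edge towards $x$. $\square$

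In the rest of this section, a linkage matching field is fixed. For a hyperplane $H$ and $e\notin H$, let $c(e,H)$ be the colour given by (L1), and put
$$\Omega(H)=\{(e,c(e,H)):e\in S-H\}.$$
For uniform matroids these sets were introduced in [13], and Bernstein and Zelevinsky [1] characterized them as the minimal transversals of the matching field. The next two lemmas extend this to matroids.

**Lemma 4.2.** *For every base $B$ and every hyperplane $H$, we have $c_B\cap\Omega(H)\ne\emptyset$.*

*Proof.* Fix $B$ and take a counterexample $H$ with $|H\cap B|$ maximum. By (L1), $|H\cap B|\le k-2$. Choose a base $I+a$ of $H$ with $|I|=k-2$ and $H\cap B\subseteq I$. For $x\notin\mathrm{Span}(I)$, put $H_x=\mathrm{Span}(I+x)$, so that $H=H_a$. If $H_x,H_y,H_z$ are distinct, then $x,y,z$ belong to the circuit in $I+x+y+z$, and (L2) gives
$$c(x,H_y)=c(x,H_z)\quad\text{or}\quad c(y,H_x)=c(y,H_z).\tag{3}$$

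For $x,y\in B-H$, write $x\prec y$ if $H_x\ne H_y$ and $c(x,H_y)\ne c(x,H)$. This relation is transitive. Indeed, let $x\prec y\prec z$. By (3) for $x,y,a$, we have $c(y,H_x)=c(y,H)\ne c(y,H_z)$. Hence $H_x\ne H_z$, and (3) gives $c(x,H_z)=c(x,H_y)\ne c(x,H)$.

Let $y$ be minimal for $\prec$. Every $x\in B-H_y$ lies outside $H$ and satisfies $c(x,H_y)=c(x,H)$. So $H_y$ is also a counterexample. It contains $(H\cap B)+y$, a contradiction. $\square$

We say that $W\subseteq S\times[k]$ **covers** an independent set $I$ if $W\cap\Omega(H)\ne\emptyset$ for every hyperplane $H\supseteq I$.

**Lemma 4.3.** *If $W$ covers $I$, then there is a base $B\supseteq I$ such that $(e,c_B(e))\in W$ for all $e\in B-I$.*

*Proof.* We use induction on $k-|I|$, the case $|I|=k$ being trivial. Let $|I|<k$. We may assume that $W$ is minimal. Take $w=(e,i)\in W$ and a hyperplane $H\supseteq I$ with $W\cap\Omega(H)=\{w\}$. Then $I+e$ is independent and is covered by $W-w$. By induction, there is a base $B\supseteq I+e$ such that the pairs of $c_B$ on $B-I-e$ lie in $W-w$. Neither these pairs nor those on $I$ belong to $\Omega(H)$. Lemma 4.2 therefore gives $c_B(e)=i$. $\square$

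We need a version of Lemma 4.3 in which the pairs come from different sets. Its proof is topological. We identify a poset with its order complex and refer to [2] for order homotopies and the nerve theorem. For $Y\subseteq S\times[k]$, let $\mathcal Q(Y)$ be the set of partial functions $\tau\subseteq Y$ from $S$ to $[k]$ that contain $\Omega(H)$ for some hyperplane $H$, ordered by inclusion.

**Lemma 4.4.** *The poset $\mathcal Q(Y)$ is empty or contractible.*

*Proof.* We use induction on $|Y|$. If $Y$ is a partial function, then $\mathcal Q(Y)$ is empty or has a largest element. Otherwise $Y$ contains two pairs $(e,i)$ and $(e,i')$. Put $Y_1=Y-(e,i)$ and $Y_2=Y-(e,i')$. The complex $\mathcal Q(Y)$ is the union of $\mathcal Q(Y_1)$ and $\mathcal Q(Y_2)$, whose intersection is $\mathcal Q(Y_1\cap Y_2)$. If this intersection is non-empty, these three complexes are contractible, and so is $\mathcal Q(Y)$.

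If it is empty, then the complement of $Y_1\cap Y_2$ covers $\emptyset$, and by Lemma 4.3 contains some $c_B$. Since $c_B$ contains at most one of $(e,i)$ and $(e,i')$, it is disjoint from $Y_1$ or from $Y_2$. By Lemma 4.2, one of $\mathcal Q(Y_1)$ and $\mathcal Q(Y_2)$ is empty. Then $\mathcal Q(Y)$ equals the other. $\square$

A simplicial complex is **$d$-Leray** if all its induced subcomplexes have trivial reduced rational homology in all dimensions at least $d$. We use the topological colourful Helly theorem of Kalai and Meshulam.

**Theorem 4.5** ([7]). *Let the vertex set of a $d$-Leray complex be partitioned into $d+1$ non-empty classes. If every set containing exactly one vertex of each class is a face, then one of the classes is a face.*

**Lemma 4.6.** *Let $I$ be independent, let $m=k-|I|$, and let $B_1,\dots,B_m$ be bases. There are elements $e_t\in B_t$ such that $B=I+e_1+\dots+e_m$ is a base and $c_B(e_t)=c_{B_t}(e_t)$ for all $t$.*

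*Proof.* For $m=0$ this is trivial, and for $m=1$ it is Lemma 4.2. Let $m\ge2$. By Lemma 4.3, it suffices to find pairs $w_t\in c_{B_t}$ such that $\{w_1,\dots,w_m\}$ covers $I$. Suppose that there are none.

Let $\mathcal P(Y)$ consist of those $\tau\in\mathcal Q(Y)$ for which $S-\mathrm{dom}(\tau)$ is a flat. Restricting $\tau$ to the complement of $\mathrm{Span}(S-\mathrm{dom}(\tau))$ is an order-preserving retraction of $\mathcal Q(Y)$ onto $\mathcal P(Y)$ that maps every element below itself. So these posets are homotopy equivalent.

Put $Y_0=(S-I)\times[k]$. The complex $\mathcal P(Y_0)$ is non-empty, and hence contractible. A chain in it gives a chain of proper flats containing $I$, so its dimension is at most $m-1$. Consequently, none of its subcomplexes has homology in dimension $m-1$ or higher.

Consider the subcomplexes $\mathcal P(Y_0-w)$, indexed by the pairs $(t,w)$ with $w\in c_{B_t}$. Their intersections have the form $\mathcal P(Y_0-W)$. Such an intersection is empty if $W$ covers $I$, and contractible otherwise. By the nerve theorem, applied to all subfamilies, their nerve is $(m-1)$-Leray. By our assumption and Theorem 4.5, some $c_{B_t}$ does not cover $I$. This contradicts Lemma 4.2. $\square$

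Finally, we record some elementary facts on a matrix over $GF(2)$ with row set $[k]$. Let $L(e)$ be the support of column $e$, and let $\chi_i$ be the $i$-th unit vector. For a set $B$ of $k$ columns, call a bijection $c:B\to[k]$ **admissible** if $c(e)\in L(e)$ for all $e\in B$. Its **dependency digraph** has vertex set $B$ and an arc $xy$ whenever $x\ne y$ and $c(y)\in L(x)$.

The submatrix on $B$ can be permuted into a nonsingular triangular matrix if and only if some admissible bijection $c$ has an acyclic dependency digraph. In that case $c$ is the only admissible bijection. Moreover, $\chi_{c(x)}$ is the sum of column $x$ and of the vectors $\chi_{c(y)}$ over the arcs $xy$. By induction,
$$\chi_{c(x)}=\sum_{y\in B}n(x,y)\,y,\tag{4}$$
where $n(x,y)$ is the number of directed paths from $x$ to $y$, and $n(x,x)=1$.

## 5 The proofs

### 5.1 Proof of Theorem 3.4

For a spanning $\mathcal M$-based packing $T_1,\dots,T_k$ and $v\in V$, let $\gamma_v$ be the set of pairs $(e,i)$ such that $e$ labels the first arc of the $(s,v)$-path in $T_i$. Thus $\gamma_v$ is a colouring of a base.

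**Sufficiency:** Fix a linkage matching field. We add the vertices to the arborescences in a topological order, so that each $\gamma_v$ belongs to the field.

At a vertex $v$, choose root arcs whose labels form a base $I$ of $\pi(\partial_s(v))$. By (1), there are $m=k-|I|$ further arcs $u_1v,\dots,u_mv$ with tails in $V$. Apply Lemma 4.6 to $I$ and the bases received by $u_1,\dots,u_m$, obtaining $B=I+e_1+\dots+e_m$. Put $u_tv$ into $T_{c_B(e_t)}$, and put the chosen root arc with label $e\in I$ into $T_{c_B(e)}$. Then $\gamma_v=c_B$.

**Necessity:** As in [6], we build acyclic examples one vertex at a time. For an independent set $I$ and existing vertices $u_1,\dots,u_{k-|I|}\ne s$, not necessarily distinct, let $v(I;u_1,\dots,u_{k-|I|})$ denote a new vertex with one root arc for each label in $I$ and one arc from each $u_t$. If $I$ is a base $B$, we call this vertex a **$B$-source**.

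Every digraph built in this way is acyclic. It satisfies (1), as the earliest vertex of $X$ shows. It has a spanning $\mathcal M$-based packing if and only if it has a **solution**: an assignment of coloured bases $\gamma_v$ such that, at each $v=v(I;u_1,\dots,u_m)$, the set $\gamma_v$ consists of the elements of $I$ with some colours and of one pair from each $\gamma_{u_t}$.

To **compare** a vertex $w$ with a $B$-source $u$, add the vertex $v(B-Q;w,u,\dots,u)$ for every non-empty $Q\subseteq B$. Here $u$ occurs $|Q|-1$ times.

**Claim 5.1.** *Suppose that $\gamma_w$ is a colouring of $B$. A solution extends to the comparison vertices if and only if $\gamma_w=\gamma_u$.*

*Proof.* If the colourings are equal, give this colouring to every new vertex. Otherwise let $Q$ be a non-trivial cycle of the permutation $\gamma_u^{-1}\gamma_w$. The corresponding vertex must take some $e\in Q$ from $w$ and all of $Q-e$ from $u$. But $\gamma_w(e)\in\gamma_u(Q-e)$, so a colour is repeated. $\square$

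Construct a digraph $U$ as follows. Take a $B$-source $u_B$ for every base $B$. For every independent set $I$ of size $k-1$ and every base $B$, add $v(I;u_B)$ and compare it with every source.

Suppose that $U$ has a solution, and put $c_B=\gamma_{u_B}$. By Claim 5.1, for all such $I$ and $B$,
$$\text{there is }e\in B-\mathrm{Span}(I)\text{ with }c_{I+e}(e)=c_B(e).\tag{5}$$
If $\mathrm{Span}(I)=\mathrm{Span}(B-e)$, then $e$ is the only candidate in (5). This proves (L1). In the notation of (L2), apply (5) to the independent set $B+f-x-y$ and the base $B+f-z$. The only candidates are $x$ and $y$, which proves (L2). By Lemma 4.1, we have a linkage matching field. $\square$

### 5.2 Proof of Theorem 3.5

The problem is clearly in NP. Since $\mathcal M$ has no linkage matching field, $k\ge3$ and the digraph $U$ has no solution. We reduce from the NP-complete problem of $k$-colouring a graph.

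Replace each $B$-source of $U$ by separate $B$-sources, one for each arc leaving it. The resulting digraph has a solution. Indeed, process its non-source vertices in order. At each of them, greedily extend its root labels to a base by one element from the base at each in-neighbour. At most one of these in-neighbours is not a source. So at most one colour is prescribed, and the private sources can be coloured afterwards.

Now merge sources with the same base, two at a time, until $U$ is recovered. Some merge destroys solvability. Just before it, we have a solvable digraph $U'$ with two $B$-sources $p,q$ such that $\gamma_p\ne\gamma_q$ in every solution. Choose a solution for which
$$R=\{e\in B:\gamma_p(e)=\gamma_q(e)\}$$
is maximal, and fix $e_0\in B-R$.

To **tie** two $B$-sources $u,u'$ at $e\in B$, add $w=v(B-e;u)$ and compare $w$ with $u'$. The possible values of $\gamma_w$ are the colourings of $B$ that agree with $\gamma_u$ at $e$. By Claim 5.1, the tie imposes exactly the condition $\gamma_u(e)=\gamma_{u'}(e)$.

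Given a graph $G$, take a $B$-source $z_a$ for each vertex $a$ and a copy of $U'$ for each edge $ab$. In this copy, tie $p$ and $q$ at every element of $R$. Also tie $p$ to $z_a$ and $q$ to $z_b$ at $e_0$. The resulting digraph is acyclic, satisfies (1), and has size linear in that of $G$.

By the maximality of $R$, every solution gives a proper colouring $a\mapsto\gamma_{z_a}(e_0)$ of $G$. Conversely, given a proper $k$-colouring, permute the colours of the chosen solution in each copy of $U'$ so that $\gamma_p(e_0)$ and $\gamma_q(e_0)$ are the colours of $a$ and $b$. This extends to a solution. $\square$

### 5.3 Proof of Theorem 3.6: necessity

By Theorem 3.4, (a) implies (b). We show that (b) implies (c). Let $\mathcal M$ be binary, fix a linkage matching field, and put
$$R_i=\{e\in S:c_B(e)=i\text{ for some base }B\ni e\}.$$
These sets will be the rows of the representation.

**Lemma 5.2.** *Each $R_i$ is a cocircuit, and it meets every circuit in zero or two elements.*

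*Proof.* For a hyperplane $H$, put $U(H)=\{e\notin H:c(e,H)=i\}$. Let $I$ be a base of $H$, and suppose that there is an element $g\notin H\cup U(H)$. Let $x\in I$ have colour $i$ in $I+g$. A **step** replaces $I$ by $I'=I+g-x$ and $H$ by $H'=\mathrm{Span}(I')$. We claim that
$$U(H')\supseteq U(H)+x.\tag{6}$$
Clearly $x\in U(H')$. For $e\in U(H)$, apply Lemma 4.2 to $I+e$ and $H'$. The common pair must be on $x$ or $e$. It is not on $x$, since $x$ does not have colour $i$ in $I+e$. Hence $e\in U(H')$.

By (6), starting from any $I$, the steps end at a hyperplane $H^*$ with $U(H^*)=S-H^*$. By Lemma 4.2, the element of colour $i$ in any base lies outside $H^*$. Thus $R_i=S-H^*$ is a cocircuit.

Let $C$ be a circuit meeting $R_i$, and let $f\in C$. There is a base $B\supseteq C-f$ whose element of colour $i$ belongs to $C$. Indeed, take any base containing $C-f$. If it does not have this property, delete its element of colour $i$ and perform steps. Since $C\not\subseteq H^*$, some step removes an element of $C-f$. At the first such step, $I+g$ is the required base.

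The linkage tree of $B+f$ has an edge $xy$ labelled $i$. Start the steps again, now from $I=B+f-x-y$. Initially $x,y\in U(H)$, so by (6) they stay outside the current hyperplane. If a step were the first to remove an element $z\in C$, the new cocircuit would meet $C$ exactly in $\{x,y,z\}$. This is impossible in a binary matroid. Hence $C\cap R_i=\{x,y\}$. $\square$

Let $K\subseteq S$ be non-empty, and let $Z$ be a base of $\mathcal M/K$. By (L1), the colourings $c_{B'\cup Z}$ agree on $Z$ as $B'$ runs over the bases of $K$. Their restrictions form a linkage matching field of $\mathcal M|K$ on the remaining colours. We call it the field **induced by $Z$**, and denote by $R_i^K$ the set of elements to which it gives colour $i$.

If $\mathcal M|K$ is connected, then for every colour $i$ of the induced field,
$$R_i^K=R_i\cap K.\tag{7}$$
Otherwise, take a circuit in $K$ through an element of $R_i^K$ and an element of $(R_i\cap K)-R_i^K$. It contains at least two elements of the cocircuit $R_i^K$, and so at least three of $R_i$. This contradicts Lemma 5.2.

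Let $N$ be the matrix whose rows are the incidence vectors of $R_1,\dots,R_k$. Each $c_B$ is admissible for $N$. Let $D_B$ be its dependency digraph.

**Lemma 5.3.** *Every $D_B$ is acyclic, and $N$ is a triangular representation of $\mathcal M$.*

*Proof.* The first assertion implies the second: the rows of $N$ are then $k$ linearly independent cocircuits, so they form a basis of the cocircuit space.

We use induction on $|S|$. The case $|S|=1$ is trivial. Each arc of $D_B$ lies within a cocircuit, so by (7) and induction we may assume that $\mathcal M$ is connected.

Fix $B$. Its fundamental circuits cover $S$, and their intersection graph is connected. Choose $f\notin B$ whose fundamental circuit $C$ is not a cut vertex of this graph. Let $K$ be the union of the other fundamental circuits, and put $P=S-K\subseteq C$. Then $K$ is empty or $\mathcal M|K$ is connected, and $B\cap K$ is a base of $K$.

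Every circuit is a symmetric difference of fundamental circuits, so it contains $P$ or avoids $P$. Any two elements of $P$ therefore form a cocircuit. Hence
$$\text{a cocircuit meeting }K\text{ contains at most one element of }P.\tag{8}$$

Root the linkage tree of $B+f$ at $f$. For $y\in C-f$, Lemma 5.2 shows that $C\cap R_{c_B(y)}$ consists of $y$ and its parent. So the arcs of $D_B$ within $C$ go from parents to children. In particular, $P$ contains no directed cycle. By (7) and induction, neither does $K$.

Suppose that $D_B$ has a directed cycle. Then it contains consecutive arcs
$$z\to o\to\dots\to o'\to y,$$
where $z,y\in K$ and the vertices between them lie in $P-f$. Possibly $z=y$ or $o=o'$. Note that $o'$ is $o$ or a descendant of $o$.

Let $J$ and $J'$ be the colour sets of the fields induced on $K$ by $P-f$ and by $P-o$. The cocircuit $R_{c_B(o)}$ contains $z$ and $o$, so by (8) the parent of $o$ lies in $K$. In $B+f-o$ this parent has colour $c_B(o)\notin J$. Thus $J'\ne J$, and we can choose $j\in J-J'$.

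In $B+f-o$, colour $j$ is on some $o''\in P-o$. Either $o''=f$ or its colour has changed, so $o''$ is a proper ancestor of $o$. In particular, $o''\ne o'$. Put $i=c_B(y)\in J$. Both $R_i$ and $R_j$ meet $K$, so (8) gives
$$R_i\cap P=\{o'\},\qquad R_j\cap P=\{o''\},\qquad i\ne j.\tag{9}$$

From now on, we use the field induced on $K$ by $P-f$, and restrict all columns to the rows $J$. By (7) and induction, the columns of $K$ give a triangular representation of $\mathcal M|K$. Let $p$ be the sum of the columns of $P$, and put $q=p+\chi_j$. By (9), $q\ne0$. For a base $B'$ of $K$, let $\Sigma(B')$ be the non-empty subset of $B'$ with sum $q$, and let $y(B')$ be its element of colour $j$. We claim that
$$y(B')\notin\Sigma(B')\quad\text{for every base }B'\text{ of }K.\tag{10}$$

Indeed, the circuit in $B'\cup P$ contains $P$ and meets every row in an even number of elements. Its part in $K$ is therefore the expansion of $p$ in $B'$. As $j\notin J'$, the colour of $y(B')$ changes when $P-f$ is replaced by $P-o$. So $y(B')$ belongs to this circuit. By (4), it also occurs in the expansion of $\chi_j$. This proves (10).

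We finish by showing that (10) contradicts the connectivity of $\mathcal M|K$. The fundamental graph of $B'$ joins each $g\in K-B'$ to the other elements of its fundamental circuit $C_g$, and it is connected. Choose $B'$ and a path
$$x_0=y(B'),\ g_1,\ x_1,\ \dots,\ g_m,\ x_m\in\Sigma(B')$$
in this graph with $m$ minimum. By (10), $m\ge1$.

**Case 1:** $m\ge2$. Pass to the base $B'+g_2-x_1$. Since $x_0\notin C_{g_2}$, the element $x_0$ keeps colour $j$. Since $x_1\notin\Sigma(B')$, the expansion of $q$ is unchanged. The new fundamental circuit of $g_1$ is $C_{g_1}\triangle C_{g_2}$, which contains $x_0$ and $x_2$. Those of $g_3,\dots,g_m$ are unchanged. This contradicts the minimality of $m$.

**Case 2:** $m=1$. Let $x_0x'$ be the edge labelled $j$ in the linkage tree of $B'+g_1$. Put $x=x'$ if $x'\in\Sigma(B')$, and $x=x_1$ otherwise. For $B''=B'+g_1-x$, we have $\Sigma(B'')=\Sigma(B')\triangle C_{g_1}$. If $x=x'$, then $x_0$ keeps colour $j$ and belongs to $\Sigma(B'')$. Otherwise both $x_0$ and $x'$ belong to $\Sigma(B'')$, and one of them has colour $j$. Either way, (10) fails. $\square$

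### 5.4 Proof of Theorem 3.6: sufficiency

We show that (c) implies (a). Fix a triangular representation, and let $c_B$ now denote the unique admissible colouring of a base $B$.

For $J\subseteq[k]$, an element $e$ is **$J$-active** if $|L(e)-J|=1$. Let $W(J)$ be the set of elements that are not $J$-active. A sequence of elements is **feasible** if the support of each contains exactly one row not contained in the earlier supports. The union $J$ of these supports is also called **feasible**. The sequence spans the same linear space as $\{\chi_i:i\in J\}$.

If the union of a feasible sequence is not contained in a set $J'$, then its first element with support not contained in $J'$ is $J'$-active. Every base can be ordered as a feasible sequence. We obtain two facts:

- A feasible subset of a feasible set $J$ can be extended to $J$ one row at a time.
- If $J\ne[k]$, then $W(J)$ contains no base.

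For a hyperplane $H$, let $J(H)$ be the set of rows $i$ such that $\chi_i$ lies in the linear span of $H$. A feasible sequence lies in $H$ if and only if its union is contained in $J(H)$. The next lemma will tell us which elements to pass along the arcs.

**Lemma 5.4.** *Let $\mathcal J$ be a non-empty family of feasible sets different from $[k]$. There is a hyperplane $H$ such that some member of $\mathcal J$ is contained in $J(H)$ and, for every such member $J_0$, all elements outside $H$ are $J_0$-active.*

*Proof.* Call a feasible set $J\ne[k]$ **good** if $H=\mathrm{Span}(W(J))$ is a hyperplane and $J(H)$ contains a member of $\mathcal J$. Extending a member of $\mathcal J$ to a feasible set of size $k-1$ gives a good set.

Let $J$ be good, with hyperplane $H$, and note that $J\subseteq J(H)$. Suppose that $J_0\in\mathcal J$ is contained in $J(H)$ and that some $e\notin H$ is not $J_0$-active. It suffices to find a smaller good set.

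Since $e\notin H$, we have $L(e)-J=\{i\}$ for some $i\notin J(H)$. In particular, $i\notin J_0$. So $L(e)-J_0$ contains another row $j$, and $j\in J$. Let $J'$ be a maximal feasible subset of $J-j$. We show that $J'$ is good.

Extend a feasible sequence for $J'$ to one for $J$, and let $F$ be its set of elements. By the maximality of $J'$, the first added element $f$ adds row $j$, and none of the later ones is $J'$-active. Extend $F$ to a base $F\cup Q$ of $H$ with $Q\subseteq W(J)-F$. Every element of $Q$ has at least two rows outside $J$.

Then $B=F\cup Q+e$ is a base with $B-f\subseteq W(J')$. Hence
$$H'=\mathrm{Span}(W(J'))=\mathrm{Span}(B-f)$$
is a hyperplane. Moreover, $c_B(F)=J$, $c_B(f)=j$ and $c_B(e)=i$.

Suppose that $J_0\not\subseteq J(H')$. Then there is an element $g\notin H'$ with $L(g)\subseteq J_0$. It is $J'$-active, say $L(g)-J'=\{b\}$. Since $b\in J_0$, we have $b\ne i,j$. By the maximality of $J'$, we also have $b\notin J$. Thus $b=c_B(x)$ for some $x\in Q$.

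In the acyclic dependency digraph of $c_B$, every element of $Q$ has an arc to $Q+e$. So there is a path from $x$ to $e$. As $b\in J(H)$, the vector $\chi_b$ is spanned by $B-e$, and by (4) the number of such paths is even. Appending the arc $ef$, we obtain two distinct paths from $x$ to $f$.

Each path $x=x_0,\dots,x_m=f$ gives an admissible colouring of $B-f+g$: give colour $b$ to $g$, give colour $c_B(x_{t+1})$ to $x_t$ for $t<m$, and keep all other colours. The two colourings are distinct. But $B-f+g$ is a base, a contradiction. Hence $J_0\subseteq J(H')$, and $J'$ is good. $\square$

We now grow the arborescences one arc at a time, using the method of Lovász [10] and the uncrossing argument of [4].

Let $T_1,\dots,T_k$ be arc-disjoint $s$-arborescences. For $v\in V$, put $J_v=\{i:v\in V(T_i)\}$. For $i\in J_v$, let $e_v(i)$ be the label of the first arc of the $(s,v)$-path in $T_i$. For $X\subseteq V$, let $\varrho(X)$ be the number of unused arcs from $V-X$ to $X$, and put
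$$E(X)=\pi(\partial_s(X))\cup\{e_v(i):v\in X,\ i\in J_v\},\qquad \beta(X)=r(E(X))+\varrho(X).$$
Both terms of $\beta$ are submodular. We maintain two properties.

- **(I1)** For every $v\in V$, the elements $e_v(i)$, $i\in J_v$, can be ordered as a feasible sequence in which $e_v(i)$ adds row $i$.
- **(I2)** $\beta(X)\ge k$ for every non-empty $X\subseteq V$.

By (1), they hold when the arborescences have no arcs. If $J_v=[k]$ for all $v$, then by (I1) we have the required packing. Otherwise, apply Lemma 5.4 to the sets $J_v\ne[k]$. We obtain a hyperplane $H$ for which
$$Z=\{v\in V:J_v\subseteq J(H)\}$$
is non-empty. For $v\in Z$, all the elements $e_v(i)$ lie in $H$, and all elements outside $H$ are $J_v$-active. We show that an arc can be added.

**Case 1:** some root arc $sv$ with $v\in Z$ has a label $e\notin H$. This arc is unused, and $L(e)-J_v=\{i\}$ for some $i$. Adding the arc to $T_i$ preserves (I1) and does not change $\beta$.

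**Case 2:** $E(Z)\subseteq H$. For $u\in V-Z$, let $e_u=e_u(i_u)$ be the first element outside $H$ in the sequence of $u$. The earlier rows belong to $J(H)$, so $i_u\notin J(H)$. For every $v\in Z$, it follows that $L(e_u)-J_v=\{i_u\}$.

Call an unused arc $uv$ from $V-Z$ to $Z$ a **candidate**. Adding it to $T_{i_u}$ preserves (I1). A candidate exists, because $r(E(Z))<k\le\beta(Z)$.

Call a non-empty set $X$ **tight** if $\beta(X)=k$. The set $V$ is tight. Choose a minimal tight set $X$ containing both ends of a candidate $uv$. We show that adding $uv$ to $T_{i_u}$ preserves (I2).

Otherwise there is a tight set $Y$ with $v\in Y$, $u\notin Y$ and $e_u\in\mathrm{Span}(E(Y))$. By submodularity and (I2), the set $Y'=X\cap Y$ is tight and
$$r(E(X))+r(E(Y))=r(E(X\cup Y))+r(E(Y')).$$
Both $E(X)$ and $E(Y)$ span $e_u$. Applying submodularity to $E(X)+e_u$ and $E(Y)+e_u$, we see that $E(Y')$ spans $e_u$ as well.

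By the minimality of $X$, no candidate has both ends in $Y'$. So the set $Y''=Y'\cap Z$, which contains $v$, satisfies $\varrho(Y'')\le\varrho(Y')$. Since $E(Y'')\subseteq H$ and $e_u\notin H$, it also satisfies $r(E(Y''))<r(E(Y'))$. Thus $\beta(Y'')<k$, contradicting (I2). This completes the proof of Theorem 3.6. $\square$

### 5.5 Proofs of the corollaries

*Proof of Corollary 3.7.* Deleting zero or repeated columns preserves triangularity, so we may disregard simplicity. Every nonsingular square submatrix of the binary incidence matrix of a graph can be made triangular. Indeed, some edge has exactly one non-zero entry in it, since otherwise the vertex rows sum to zero, and we continue by induction. So graphic matroids are triangular. This recovers the graphic case of Theorem 3.2.

Let a simple graph be obtained from $G$ by adding a vertex $z$ adjacent to all vertices. Its triangles through $z$ form a basis of its cycle space. So its bond matroid is represented by $(I\mid N)$, where $N$ is the edge-vertex incidence matrix of $G$. This representation is triangular by the same observation. Each additional parallel edge only adds a unit column and a row of $N$ with at most two non-zero entries, so the argument also covers multigraphs.

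For the negative statements, by Lemma 5.2 and Theorems 3.4 and 3.5, it suffices to show that every cocircuit meets some circuit in four elements. In the Fano matroid, every cocircuit is itself a circuit of size four.

In $K_{3,3}$, with classes $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$, consider the bond defined by $\{a_1,a_2,b_3\}$. It contains the cycle $a_1b_1a_2b_2$. It also contains four edges of the 6-cycle complementary to the matching $\{a_1b_3,a_2b_2,a_3b_1\}$. Up to symmetry, these are all the cycles of $K_{3,3}$. $\square$

The bond matroid of $K_{3,3}$ is a contraction of that of $K_6$. Thus the class described by Theorem 3.6 is not closed under minors.

*Proof of Corollary 3.8.* We argue as in [8]. Necessity follows from Theorem 3.3. If (2) holds, that theorem gives an $\mathcal M$-based packing whose arc set $A'$ is independent in $\mathcal M_2$. By Theorem 3.1, $(V+s,A')$ satisfies (1). Apply Theorem 3.6 or Theorem 3.4 to this digraph. $\square$

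## 6 Algorithmic aspects

The proof in Section 5.4 is constructive. The hyperplane of Lemma 5.4 is found after at most $k$ replacements of $J$ by $J'$, each requiring only a greedy extension and Gaussian elimination. Whether a candidate preserves (I2) can be tested by $|V|$ submodular function minimizations, which take polynomial time [12]. In total, $k|V|$ arcs are added. This proves the following.

**Theorem 6.1.** *Given a triangular representation of $\mathcal M$ and an $\mathcal M$-rooted digraph, one can find in polynomial time either a spanning $\mathcal M$-based packing or a set violating (1).* $\square$

For a fixed matroid with a linkage matching field, the choices in Lemma 4.6 can be tabulated. The proof of Theorem 3.4 then gives a linear time algorithm for acyclic digraphs.

## 7 Concluding remarks

### 7.1 Transversal matroids with repeated elements

Parallel extensions of transversal matroids need not be transversal, so Theorem 3.2 does not cover them in general. In acyclic digraphs, Theorem 3.4 does.

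Present a transversal matroid by a bipartite graph on $S$ and $[k]$, give its edges generic weights, and let $c_B$ be the cheapest perfect matching of $B$. The circuit $C$ in $B+f$ has exactly $|C|-1$ neighbours. Hence all the matchings $c_{B+f-x}$ use these colours on $C-x$ and agree on $B-C$. On $C$, they are the cheapest matchings for generic weights on a complete bipartite graph, where the missing edges are given large weights. Such matchings have a linkage tree by [13]. So every transversal matroid has a linkage matching field.

### 7.2 An open question

Our results do not classify non-binary matroids when the digraph may contain directed cycles. A linkage matching field is necessary there, and the problem is NP-complete without one. However, our proof of sufficiency depends on triangularity through Lemma 5.4. It remains open which non-binary matroids with a linkage matching field make (1) sufficient in every digraph.
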